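# Uniformly monotone variational inequalities in arbitrary Banach spaces: tower complexity for exponents between two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a mapping are needed to approximate the solution of a variational inequality when nothing is assumed about the Banach space. The mapping is bounded, continuous and uniformly pseudomonotone of power $q$ on a bounded closed convex set. For $2\le q<3$ we give a method whose number of evaluations is bounded independently of the space. For $2<q<3$ we prove that every such bound is non-elementary. At fixed accuracy it is at least a tower of exponentials, of height logarithmic in the bound on the mapping, even for monotone mappings and randomized methods. For $q\ge3$ no such bound exists. The lower bound does not cover $q=2$.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 46B20, 90C60.

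**Keywords:** Variational inequality, pseudomonotone mapping, Bregman distance, oracle complexity, Ramsey theorem.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $q\ge2$. We call $A:C\to E^*$

(a) *$q$-monotone* if $\langle Ax-Ay,x-y\rangle\ge\|x-y\|^q$ for all $x,y\in C$;

(b) *$q$-pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\|x-y\|^q$.

Clearly (a) implies (b). For $q=2$ these are strong monotonicity and strong pseudomonotonicity, with the constant normalized to one. The variational inequality problem asks for $\bar x\in C$ such that
$$\langle A\bar x,y-\bar x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Its existence theory in reflexive spaces goes back to Browder [3] and to Hartman and Stampacchia [9]. Approximation methods outside Hilbert space usually rely on the Bregman distance of a uniformly convex function $f$. Jolaoso and Shehu [11] used such a function to obtain strong convergence for Lipschitz strongly pseudomonotone mappings. In 2023, Belay, Zegeye and Boikanyo [1] treated split equality problems for pseudomonotone mappings that need not be Lipschitz, aiming at reflexive spaces.

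**Remark 1.1.** Hypotheses on $f$ restrict the space. A uniformly convex function that is bounded on bounded sets exists only on superreflexive spaces [2]. Condition (A2) of [1] further requires the strong convexity constant $\beta$ to be at least the Lipschitz constant of $\nabla f$. This gives
$$f(x+h)-f(x)-\langle\nabla f(x),h\rangle=\beta\|h\|^2/2$$
for all $x,h$. The parallelogram law follows, so the space is Hilbert.

**Question 1.2.** *Can* (1.1) *be solved with a guaranteed number of evaluations of $A$, with no Bregman function and no hypothesis on $E$? If so, how many evaluations are needed?*

We normalize $\operatorname{diam}C\le1$ and consider continuous $q$-pseudomonotone mappings with $\|Ax\|\le M$. A *method* knows $E,C,q,M,\varepsilon$, evaluates $A$ at adaptively chosen points of $C$, and returns a point of $C$ within $\varepsilon$ of a solution. All other computations are free. A randomized method must succeed with probability at least $1/2$ on each mapping.

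Let $\mathcal N_q(M,\varepsilon)$ be the supremum, over all $E$ and $C$, of the number of evaluations needed by the best deterministic method. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, rounding real arguments down.

**Theorem 1.3.** *The following hold with constants $a,c>0$ depending only on $q$.*

(i) *If $2\le q<3$, every problem in this class has a unique solution, and for $M\ge1$ and $0<\varepsilon\le1/2$,*
$$\mathcal N_q(M,\varepsilon)\le\operatorname{tow}\big(\exp((M/\varepsilon)^a)\big).$$

(ii) *If $2<q<3$, then $\mathcal N_q(M,1/8)\ge\operatorname{tow}(c\log M)$ for all large $M$.*

(iii) *If $q\ge3$, then $\mathcal N_q(27,1/8)=\infty$.*

*Parts* (ii) *and* (iii) *also hold for randomized methods, and already for $q$-monotone mappings on the sets*
$$C_N=\{x:0\le x_1\le\dots\le x_{N-1}\le1\}\subset\ell_\infty^{N-1}.$$

Part (ii) is the main result. For comparison, suppose that the class on $C$ contains even one gradient. Its potential then serves as a Bregman function, and the regret bound for mirror descent [14, 17] solves the whole class with polynomially many evaluations in $M/\varepsilon$. Recent complexity bounds for mismatched $\ell_p$ geometries [5, 12] are also polynomial. Without a Bregman function the cost remains finite for $2<q<3$, but exceeds every fixed iterate of the exponential.

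Several ingredients have precedents. The upper bound uses accuracy certificates [13], James's separated sequences [10], and Ramsey's theorem in the manner of [4]. It also uses a driftless symmetric walk by homeomorphisms, as studied in [7]. Ramsey's theorem and homeomorphisms of the line are combined in [15] to show that nontrivial Markov type forces superreflexivity.

The lower bound hides information in the manner of [14] and uses heavy paths [16]. Its passage from $N$ points to $\log N$ points is modelled on the recursion for privately learning thresholds [6]. The new difficulty is to preserve monotonicity exactly through that recursion.

## 2. Preliminaries

The letters $a,c$ denote positive constants that may change from line to line. They, and the constants implicit in $\lesssim$ and $O(\cdot)$, depend only on $q$.

**Lemma 2.1** ([9]). *Problem* (1.1) *is solvable if $C$ is finite-dimensional and compact and $A$ is continuous.*

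**Lemma 2.2** ([8]). *There is an absolute constant $a$ with the following property. If $r\le s$ and the $r$-subsets of a set of $\operatorname{tow}(as)$ elements are coloured with at most $\operatorname{tow}(s)$ colours, then some $s$-subset is homogeneous.*

**Lemma 2.3.** *If $A$ is $q$-pseudomonotone, then*
$$\max\{\langle Ax,x-y\rangle,\langle Ay,y-x\rangle\}\ge2^{1-q}\|x-y\|^q.$$

*Proof.* Let $z=(x+y)/2$. One of $\langle Az,x-z\rangle$ and $\langle Az,y-z\rangle$ is nonnegative. Apply (b) to that pair. □

For finitely supported measures on an ordered set, let $\Delta(\mu,\nu)$ be the uniform distance between their distribution functions. We write $g\mu$ for the image of $\mu$ under $g$.

**Lemma 2.4.** *For $m\ge2$ there are increasing bijections $g_0,\dots,g_{m-1}$ of $\mathbb Q$ and a finitely supported probability $\mu$ such that*
$$\Delta(g_i^{\pm1}\mu,\mu)\ge\frac1{28m},\qquad\Big\|\mu-\frac1{2m}\sum_i(g_i\mu+g_i^{-1}\mu)\Big\|_1\le\frac2{m^3}.$$

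*Proof.* Let $g(t)$ equal $2t$, $t+\frac12$ and $1+\frac t2$ on $[0,\frac12]$, $[\frac12,1]$ and $[1,2]$, respectively. This is a rescaled generator of Thompson's group. Let $g_i$ act as a translate of $g$ on every interval $[j,j+2]$ with $j\equiv i\pmod m$, and as the identity elsewhere.

The function $d(t)=g(t)+g^{-1}(t)-2t$ satisfies $d(t+1)=-d(t)$ on $[0,1]$. Hence the walk that applies a uniformly chosen $g_i^{\pm1}$ is a martingale. It commutes with integer translations, and each step has variance at most $1/(2m)$.

Start the walk at $0$ and average its laws at times $0,\dots,m^3-1$. By Chebyshev's inequality, this average gives mass at least $1/2$ to $(-m,m)$. Let $\mu$ be the average of its translates by $-3m,\dots,3m$. The second estimate follows by telescoping.

Moreover, $\mu((i+\frac12,i+\frac32])\ge1/(14m)$. Both halves of this interval have the form $(t,g_it]$, which gives the first estimate. □

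We identify finite sequences with their piecewise linear interpolants. For a linear form $T=\langle T(X),Y\rangle$ with coefficients depending on $X$, write
$$\dot T=\langle DT(X)Y,Y\rangle.$$
Let $\|T\|_1$ be the $\ell_1$ norm of its coefficients. On a scalar function of $X$, a dot denotes the derivative in direction $Y$.

**Lemma 2.5.** *For locally Lipschitz $w$, the form $T=\int w(X)Y\,dX$ has $C^1$ coefficients. If $w(X)Y^2$ vanishes at both ends, then $\dot T=\frac12\int w'(X)Y^2\,dX$.*

*Proof.* If $W'=w$, then $T=[W(X)Y]-\int W(X)\,dY$. Hence $\dot T=[w(X)Y^2]-\int w(X)Y\,dY$. Integrate by parts. □

## 3. Main results

**Condition 3.1.** The set $C$ has diameter at most one. The mapping $A$ is continuous and $q$-pseudomonotone, with $\|Ax\|\le M$ and $M\ge1$.

### 3.1. A method for every Banach space

**Algorithm A.** Choose $y_1\in C$ and $0<\varepsilon\le1/2$. Put $\theta=\varepsilon^q/(2M)$, $X_0=\emptyset$ and $n=1$.

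**Step 1.** Form $X_n$ by adding to $X_{n-1}$ the convex combinations of $y_1,\dots,y_n$ whose coefficients are multiples of $1/\lceil n/\theta\rceil$. Evaluate $A$ at these points.

**Step 2.** If some $y\in C$ satisfies $\langle Ax,x-y\rangle>\varepsilon^q$ for all $x\in X_n$, put $y_{n+1}=y$, increase $n$ and return to Step 1.

**Step 3.** Otherwise choose convex weights $\lambda_x$, $x\in X_n$, with $\sum_x\lambda_x\langle Ax,x-y\rangle\le\varepsilon^q$ for all $y\in C$. Return $\hat x=\sum_x\lambda_xx$.

The weights in Step 3 exist by separating a convex set from an open orthant in $\mathbb R^{X_n}$.

**Lemma 3.2.** *Under Condition 3.1 with $q<3$, Algorithm A stops after at most $\operatorname{tow}(\exp((M/\varepsilon)^a))$ evaluations.*

*Proof.* Translate so that $0\in C$. Each $y\in\operatorname{conv}\{y_i:i\le j\}$ is within $\theta$ of some $x\in X_j$. For $z\in\operatorname{conv}\{y_l:l>j\}$ we have
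$$2M\theta<\langle Ax,x-z\rangle\le M\theta+M\|y-z\|.$$
Thus there is a norm-one functional $f_j$ with $f_j(y_l)-f_j(y_i)\ge\theta$ whenever $i\le j<l$.

Take $m\ge M/\theta$, $k=\lfloor3\log_2m\rfloor+1$ and $\xi=\theta/(224m^3)$. Order $\{1,\dots,k\}\times\mathbb Q$ lexicographically. Let $\nu$ be the average of the $k$ copies $\mu_b$ of the measure in Lemma 2.4. Let $\Gamma$ consist of the maps acting on each copy as the identity or as some $g_i^{\pm1}$. The sets $U=\Gamma(\operatorname{supp}\nu)$ and $V=\Gamma U$ have at most $\exp(am^4)$ elements.

An increasing map $\iota$ from $U$ into the indices of the $y_i$ determines a point $z_\iota=\sum_t\nu(t)y_{\iota(t)}$. Colour its range by the following numbers, recorded to precision $\xi$:

- $\langle Az_\iota,y_{\iota(t)}\rangle$ for $t\in U$;
- $f_j(y_i)$ and $f_j(y_l)$, where $i<j<l$ are its three smallest elements.

Suppose the algorithm runs for $\operatorname{tow}(\exp(am^4))$ rounds, with $a$ large. Lemma 2.2 gives a homogeneous set of size $2|V|+|U|+2$. Let $e$ map $V$ increasingly onto its elements in positions $2,4,\dots,2|V|$.

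For $\gamma\in\Gamma$, put $z=z_e$ and $z'=z_{e\circ\gamma}$. The functionals in odd positions give
$$\|z-z'\|\ge\theta\,\Delta(\nu,\gamma\nu)-4\xi.\tag{3.1}$$
Homogeneity also gives a function $\alpha:U\to[-M,M]$, independent of $\gamma$, such that
$$\langle Az,z-z'\rangle\le\langle\alpha,\nu-\gamma\nu\rangle+2\xi,\qquad\langle Az',z'-z\rangle\le\langle\alpha,\nu-\gamma^{-1}\nu\rangle+2\xi.\tag{3.2}$$

By Lemma 2.4, in each copy $b$ we can choose $g=g_{i(b)}$ with
$$\sigma_b:=\tfrac1k\big\langle\alpha,\mu_b-\tfrac12(g\mu_b+g^{-1}\mu_b)\big\rangle\le\frac{2M}{km^3}.$$
Put $\tau_b=\frac1{2k}\langle\alpha,g^{-1}\mu_b-g\mu_b\rangle$, so that $\sum|\tau_b|\le M$. Two of the $2^k>m^3$ subset sums of the $\tau_b$ differ by at most $M/m^3$. Hence $|\sum s_b\tau_b|\le M/m^3$ for some nonzero $s\in\{-1,0,1\}^k$.

Let $\gamma$ act as $g_{i(b)}^{s_b}$ on copy $b$. Then
$$\langle\alpha,\nu-\gamma^{\pm1}\nu\rangle=\sum|s_b|\sigma_b\pm\sum s_b\tau_b\le3M/m^3.$$
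Now (3.1), (3.2) and Lemma 2.3 yield
$$2^{1-q}\Big(\frac\theta{56mk}\Big)^q\le\frac{4M}{m^3}.$$
Since $q<3$, this is false when $m$ is a sufficiently large fixed power of $M/\varepsilon$. Finally, round $n$ uses at most $(n/\theta+2)^n$ evaluations. □

**Theorem 3.3.** *Under Condition 3.1 with $q<3$, problem* (1.1) *has a unique solution $\bar x$, and $\|\hat x-\bar x\|\le\varepsilon$.*

*Proof.* The closed sets $D(x)=\{z\in C:\langle Ax,x-z\rangle\ge\|x-z\|^q\}$ contain every solution. By Lemma 2.1 they have the finite intersection property. Step 3 and Jensen's inequality show that $\bigcap_{x\in X_n}D(x)$ lies within $\varepsilon$ of $\hat x$.

Since $\varepsilon$ is arbitrary and $C$ is complete, all the sets $D(x)$ have exactly one common point $\bar x$. Taking $x=\bar x+t(y-\bar x)$ and letting $t\downarrow0$ gives (1.1). □

This proves Theorem 1.3(i).

### 3.2. Monotone mappings with very small bounds

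Fix $2<q<3$. Let $\mathcal D_n$ be the set of nondecreasing sequences $F=(F_0,\dots,F_n)$ with $F_0\le-10$ and $F_n\ge10$. We call the intervals $[F_{j-1},F_j]$ *cells*, and put
$$\mathcal E=\int_{|F|\le10}H^2\,dF.$$

**Definition 3.4.** A $C^1$ map $B:\mathcal D_n\to\mathbb R^{n+1}$ is a *$(K,\tau)$-block* if the following hold for all $F,H$, where $\mathcal Q=\langle DB(F)H,H\rangle+K\mathcal E$.

(B1) $\|B(F)\|_1\le K$ and $\sum_iB_i(F)=0$.

(B2) If $F_j\le-10$ and $F_k\ge10$, then $B_i(F)=0$ for $i\notin[j,k]$, and changing entries of $F$ outside $[j,k]$ leaves $B(F)$ unchanged.

(B3) $\langle B(F),H\rangle^2\le K\mathcal Q$.

(B4) If $|H_j-H_{j-1}|\le F_j-F_{j-1}$ for every cell meeting $[-10,10]$, then $\min(|H_i|,1)\le\tau+\mathcal Q^{1/q}$ whenever $|F_i|\le1$.

**Proposition 3.5.** *Let $K\ge1$. If $(K,\tau)$-blocks exist on $\mathcal D_n$ for every $\tau>0$, then $(aK,\tau)$-blocks exist on $\mathcal D_{2^n}$ for every $\tau>0$.*

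The new block is assembled from three forms. The first controls the values of $H$ at the ends of dyadic intervals. The second controls its increments across those intervals. The third applies the old block along branches of the dyadic tree. The error of each form is absorbed by the preceding one, and the error of the first by $\mathcal E$.

**Notation.** Fix smooth even cutoffs $\chi,\varphi,\rho,\zeta$ with values in $[0,1]$. They equal $1$ for $|t|\le1,3,5,7$ and vanish for $|t|\ge2,4,6,8$, respectively. Fix a smooth $\vartheta\ge0$, supported in $[-\frac12,\frac12]$, with $\int\vartheta^2=1$. Put $\eta=(q-2)/2$.

For now, let $F=(F_0,\dots,F_{2^n})$ satisfy $F_0\le-9$ and $F_{2^n}\ge9$, and let $\mathcal E_0=\int_{|F|\le9}H^2dF$. By continuity, we may check inequalities for strictly increasing $F$. Put
$$\psi(t)=\int_0^t\zeta^6,\qquad x_i=\psi(F_i),\qquad y_i=\psi'(F_i)H_i.$$

A *node* is a dyadic subinterval of $[0,2^n]$ with integer ends. The values of $x,y$ at the left and right ends of a node $u$ are denoted by $x_u^-,y_u^-$ and $x_u^+,y_u^+$. Its *mass* and *increment* are
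$$m_u=x_u^+-x_u^-,\qquad h_u=y_u^+-y_u^-.$$
The root has constant mass at most $16$, and $y$ vanishes at its ends. Nodes of zero mass contribute nothing below. A node is *central* if $[x_u^-,x_u^+]$ meets $[-4,4]$.

The children of an inner node $v$ are labelled $v_0$ (*heavy*) and $v_1$ (*light*), so that $m_{v_0}\ge m_{v_1}$. When $v$ is understood, we write $m,h$ for its data, $m_0,h_0,m_1,h_1$ for those of its children, and $r=m_0/m$, $r'=m_1/m$. The forms below are symmetric in the two children, so the labels matter only in estimates.

Since $m^{1+\eta}rr'\lesssim m^{1+\eta}-m_0^{1+\eta}-m_1^{1+\eta}$, every node $z$ satisfies
$$\sum_{\text{inner }v\subset z}m_v^{1+\eta}rr'+\sum_{\text{leaves }u\subset z}m_u^{1+\eta}\lesssim m_z^{1+\eta}.\tag{3.3}$$

Let $\pi_v=m_0m_1$ for inner nodes and $\pi_v=m_v^2/2$ for leaves, so that $\sum_{v\subset z}\pi_v=m_z^2/2$. Define a measure $\Pi$ by placing mass $\pi_v$ at both ends and at the midpoint of every node $v$. For a leaf, use its left end in place of the midpoint. Let $y_v^*$ be the largest value of $|y|$ at these points. Finally, put
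$$\mathcal R=\sum_p\Pi_p\,\zeta(F_p)^4H_p^2\ \ge\ \sum_v\pi_v(y_v^*)^2,$$
$$\mathcal B=\mathcal R+\sum_{\substack{v\text{ inner,}\\\text{central}}}rr'm^\eta(h_0^2+h_1^2)+\sum_{\substack{u\text{ light or a leaf,}\\\text{central}}}m_u^\eta h_u^2.$$

**Lemma 3.6.** *There is a form $T_1$ with $\|T_1\|_1\lesssim1$, $T_1^2\lesssim\mathcal E_0$ and $\dot T_1\ge\mathcal R/4-a\mathcal E_0$.*

*Proof.* Let $\omega(t)=-\operatorname{sgn}(t)(1-|t|)_+$, and define
$$U_p=\int\omega(F-F_p)H\,dF,\qquad T_1=\sum_p\Pi_p\,\zeta(F_p)^4U_p.$$
The first two assertions are immediate. As $\int\omega=0$, we may replace $H$ by $H-H_p$ in $U_p$. Lemma 2.5, applied on each side of $p$, gives for $|F_p|\le8$
$$\dot U_p=\frac12\int_{|F-F_p|<1}(H-H_p)^2dF\ge\frac12(H_p^2-\mathcal E_0).$$
Differentiating $\zeta(F_p)^4$ contributes $O((\mathcal R\mathcal E_0)^{1/2})$ to $\dot T_1$. It remains to prove the same bound for the contribution of $\dot\Pi$.

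Let $f=H\circ F^{-1}$ and $g(t)=\zeta(t)^4\int\omega(s-t)f(s)\,ds$. The contribution in question is $\sum_p\dot\Pi_pg(F_p)$, and
$$|g'|\lesssim\zeta^3(|f|+\mathcal E_0^{1/2}).$$
For a leaf $u$, let $\Phi_u$ be the $\Pi$-mass at or to the left of its left end. The total mass of $\Pi$ is constant. Summation by parts and the Cauchy–Schwarz inequality therefore bound the contribution by
$$a\,\mathcal E_0^{1/2}\Big(\sum_{\text{leaves }u}m_u\dot\Phi_u^2\Big)^{1/2}.$$

Let $u^0,\dots,u^n=u$ be the path from the root, and let $s_j$ be the sibling of $u^{j+1}$. Then
$$\Phi_u=\frac32\sum_{s_j\text{ left of }u}m_{s_j}^2+\frac12\Big(m_{u^0}^2-\sum_jm_{s_j}^2\Big)+\frac{m_u^2}2+\sum_j(x^-_{u^{j+1}}-x^-_{u^j})\,m_{u^{j+1}}.$$
Differentiate, and apply Abel summation to $\sum_j(y^-_{u^{j+1}}-y^-_{u^j})m_{u^{j+1}}$. This gives
$$|\dot\Phi_u|\lesssim\sum_jm_{s_j}y^*_{u^j}+m_uy_u^*.$$
By Cauchy–Schwarz, $\sum_um_u\dot\Phi_u^2\lesssim\sum_v\pi_v(y_v^*)^2\le\mathcal R$. □

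**Lemma 3.7.** *There is a form $T_2$ with $\|T_2\|_1\lesssim1$ and $\dot T_2\ge c(\mathcal B+T_2^2)-a\mathcal R$.*

*Proof.* At an inner node put $z=r'h_0-rh_1=h_0-rh$ and
$$S_v=m^{1+\eta}\big(\eta rr'h+(r-r')z\big)+m^{1+\eta}h-m_0^{1+\eta}h_0-m_1^{1+\eta}h_1.$$
The coefficients of $h_0,h_1$ are $C^1$ in $(m_0,m_1)$ and are $O(m^{1+\eta}rr')$. Using $\dot r=z/m$, differentiation with respect to $x$ gives
$$\dot S_v=E_v+(1+\eta)\big(m^\eta h^2-m_0^\eta h_0^2-m_1^\eta h_1^2\big),$$
$$E_v=m^\eta\big(\eta(1+\eta)rr'h^2+2z^2\big)\gtrsim m^\eta(r'h_0^2+rh_1^2).$$
At a leaf put $S_v=2m^{1+\eta}h$ and $E_v=(1+\eta)m^\eta h^2$.

Let $\rho_v=\rho(x_v^-)\rho(x_v^+)$, $T_2=\sum\rho_v^2S_v$ and $\Sigma=\sum\rho_v^2E_v$. Only points at which $x=F$ and $y=H$ occur in $T_2$. By (3.3), $\|T_2\|_1\lesssim1$ and $T_2^2\lesssim\Sigma$. With $v$ denoting the parent of $u$,
$$\dot T_2=\Sigma+(1+\eta)\sum_{u\ne\text{root}}(\rho_u^2-\rho_v^2)m_u^\eta h_u^2+O\big((\Sigma\mathcal R)^{1/2}\big).$$
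The last term comes from $|\dot\rho_v|\lesssim y_v^*$.

Fix a small $\kappa\in(0,1/16)$ such that $(1+\eta)m_u^\eta h_u^2\le E_v/8$ whenever $m_u\le\kappa m_v$. If instead $m_u>\kappa m_v$, put $d=m_v-m_u$. Then $\rho_u^2-\rho_v^2\ge-a\rho_vd$, and
$$a\rho_vd\,m_v^\eta h_u^2\le\tfrac18\rho_v^2E_v+O(d\,m_v^{1+\eta}h_u^2)\le\tfrac18\rho_v^2E_v+O\big(\pi_v(y_v^*)^2\big).$$
It follows that
$$\dot T_2\ge\tfrac12\Sigma+\sum_{m_u\le\kappa m_v}\rho_u^2m_u^\eta h_u^2-a\mathcal R.$$

Central nodes of mass at most $1$ have cutoff $1$. The terms of $\mathcal B$ belonging to larger nodes sum to $O(\mathcal R)$. A light child with $m_u>\kappa m_v$ is covered by its parent's term. This accounts for all of $\mathcal B$. □

**The third form.** Take a $(K,\tau)$-block $B$ on $\mathcal D_n$, with $\tau<1/24$. For a node $u$, list the path from the root as $u^0,\dots,u^n$, repeating $u$ at the end if necessary. Its two *chains* are
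$$X_j^\pm=\mp(x^\pm_{u^j}-x_u^\pm),\qquad Y_j^\pm=\mp(y^\pm_{u^j}-y_u^\pm).$$
Each $X^\pm$ is nondecreasing and ends at $0$.

Let $w(t)=(t+24)_+^2$. For $|x_u^\pm|<4$ and $0<\delta\le1/24$, define on the corresponding chain
$$P^\pm_{u,\delta}=\delta\int\vartheta(s-12)^2\langle B(X/\delta+s),Y\rangle\,ds+2K\int w(X/\delta)Y\,dX.$$

Until the last paragraph of the proof of Lemma 3.8, dots denote derivatives with respect to $x$ in direction $y$. Let $\mathcal Q_s$ be the quantity $\mathcal Q$ for $B$ at $(X/\delta+s,Y)$, and let $e=\delta^{-1}\int w'(X/\delta)Y^2dX$. Since $w'\ge3$ on $[-22.5,0]$, Lemma 2.5 gives
$$J^\pm_{u,\delta}:=\dot P^\pm_{u,\delta}\ge\int\vartheta(s-12)^2\mathcal Q_s\,ds+\frac K2e.\tag{3.4}$$

Put $K_0=2K\int_{-\infty}^0w$ and
$$Z^\pm_{u,\delta}=P^\pm_{u,\delta}\mp K_0\delta y_u^\pm,\qquad Z_{u,\delta}=\sum_\pm\varphi(x_u^\pm)^2Z^\pm_{u,\delta},\qquad J_{u,\delta}=\sum_\pm\varphi(x_u^\pm)^2J^\pm_{u,\delta},$$
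$$G_u=\int_\tau^{1/24}\delta^\eta\chi(\delta/m_u)^2Z_{u,\delta}\frac{d\delta}\delta,\qquad J_u=\int_\tau^{1/24}\delta^\eta\chi(\delta/m_u)^2J_{u,\delta}\frac{d\delta}\delta.$$

Each inner node $v$ assigns weight $rr'$ to itself, $r'$ to $v_0$ and $r$ to $v_1$. Each leaf also assigns weight $1$ to itself. Let $\alpha_u$ be the total weight received by $u$, and set
$$T_3=\sum_u\alpha_uG_u,\qquad\mathcal J=\sum_u\alpha_uJ_u.$$
The form $T_3$ is $C^1$, because $G_u=0$ when $m_u\le\tau/2$.

Put $\beta_u=|h_u|+m_u(|y_u^-|+|y_u^+|)$ for central $u$, and $\beta_u=0$ otherwise. The definition of $\mathcal B$ gives
$$\sum_u\alpha_um_u^\eta\beta_u^2\lesssim\mathcal B.\tag{3.5}$$

**Lemma 3.8.** *As a form in $(F,H)$, $T_3$ satisfies*
$$\|T_3\|_1\lesssim K,\qquad T_3^2\lesssim K(\mathcal J+K\mathcal B),\qquad\dot T_3\ge\mathcal J/2-aK\mathcal B.$$

*Proof.* By (B1), $\|G_u\|_1\lesssim Km_u^{1+\eta}$, so the first assertion follows from (3.3). By (B3) and (3.4),
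$$|P^\pm_{u,\delta}|\lesssim\delta(KJ^\pm_{u,\delta})^{1/2}.\tag{3.6}$$

*Comparison with a child.* Let $u$ be a child of $v$, and put $d=m_v-m_u$. We claim that, when both terms on the left are defined,
$$|Z^\pm_{u,\delta}-Z^\pm_{v,\delta}|\lesssim d\Big((KJ^\pm_{u,\delta})^{1/2}+(KJ^\pm_{v,\delta})^{1/2}+K|h_v-h_u|\Big).\tag{3.7}$$
On the side where $u$ and $v$ share an end, the difference is zero. On the other side, (3.6) suffices if $d\ge\delta$.

Suppose $d<\delta$. By (B2), the block for $u$ with parameter $s$ equals the block for $v$ with parameter $s-d/\delta$. On its support the two vectors $Y$ differ by a constant, so by (B1) the pairings agree. Now use (B3) and
$$|\vartheta(s)^2-\vartheta(s')^2|\lesssim|s-s'|\,(\vartheta(s)+\vartheta(s')).$$
This bounds the block terms as in (3.7).

In the remaining terms, the correction $\mp K_0\delta y^\pm$ restores the constant that was subtracted from $Y$. They are thus integrals of a single function against two translates of one kernel. We may subtract from this function its value at the end of $v$. The common part of the chains then contributes $O(Kd\,e^{1/2})$, with $e$ taken for $v$. The new cell contributes $O(Kd\,|h_v-h_u|)$. This proves (3.7).

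*Estimates for $G_u$.* For $g=\varphi^2$ we have
$$|g(x_u^+)y_u^+-g(x_u^-)y_u^-|\lesssim\beta_u,\qquad m_u\,|g'(x_u^+)(y_u^+)^2-g'(x_u^-)(y_u^-)^2|\lesssim\beta_u^2.$$
Together with (3.6), these give, for $\delta\lesssim m_u$,
$$|Z_{u,\delta}|\lesssim\delta\big((KJ_{u,\delta})^{1/2}+K\beta_u\big),\qquad|\dot Z_{u,\delta}-J_{u,\delta}|\lesssim\beta_u\big((KJ_{u,\delta})^{1/2}+K\beta_u\big).$$

To insert the cutoffs into (3.7), use the identity
$$b^2Z-\tilde b^2\tilde Z=b\tilde b(Z-\tilde Z)+(b-\tilde b)(bZ+\tilde b\tilde Z).$$
Apply it first with $\varphi$ on each side, and then with $\chi$ on the sum of the two sides. From $v$ to its heavy child these cutoffs change by $O(m_1)$ and $O(m_1/m)$, respectively.

Put $N_u^2=KJ_u+K^2m_u^\eta\beta_u^2$. Integrating in $\delta$ and using Cauchy–Schwarz, we obtain
$$\begin{gathered}|G_u|\lesssim m_u^{1+\eta/2}N_u,\qquad|\dot G_u-J_u|\lesssim m_u^{\eta/2}\beta_uN_u,\\|G_v-G_{v_0}|\lesssim m_1m^{\eta/2}(N_v+N_{v_0}).\end{gathered}\tag{3.8}$$
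By (3.5), $\sum\alpha_uN_u^2\lesssim K(\mathcal J+K\mathcal B)$. The second assertion now follows from (3.8) and (3.3).

*Differentiating the weights.* We have
$$\sum_u\dot\alpha_uG_u=\sum_{v\text{ inner}}\frac{r'h-h_1}m\Big((r'-r)G_v+G_{v_1}-G_{v_0}\Big).$$
Write $\bar N=N_v+N_{v_0}+N_{v_1}$ and $t_u=h_uG_u/m_u$. By (3.8), the bracket equals $-2G_v+O(m_1m^{\eta/2}\bar N)$. Hence the summand equals
$$2(t_v-t_{v_0})+O\big(r'm^{\eta/2}(|h_0|+|h_1|)\bar N\big).$$

The first terms telescope along heavy paths. Since $G$ vanishes at the root, only light nodes and leaves remain. At those nodes $\alpha_u\ge1/2$ and $|t_u|\lesssim m_u^{\eta/2}|h_u|N_u$. Cauchy–Schwarz therefore gives
$$|\dot T_3-\mathcal J|\lesssim\mathcal B^{1/2}(K\mathcal J+K^2\mathcal B)^{1/2}.$$

*Returning to $F$.* Differentiation with respect to $F$ adds $\sum_p\lambda_p\psi''(F_p)H_p^2$, where $\lambda_p$ is the coefficient of $y_p$ in $T_3$. Only points with $|x_p|>7$ matter. By (B2), such a point occurs in $G_u$ only as the outer end of a chain cell reaching $[-5,5]$. That cell is a child, of mass at least $2$, of a node $v$ having $p$ as an end, and $u$ lies in the other child $z$. By (3.3), all such $u$ together contribute $O(Km_z^{1+\eta})=O(K\pi_v)$ to $\lambda_p$. Thus $|\lambda_p|\lesssim K\Pi_p$. Since $|\psi''|\lesssim\zeta^4$, the added term is $O(K\mathcal R)$. □

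**Lemma 3.9.** *Suppose that $|F_i|\le2$, $|H_i|\le1$, and $|H_j-H_{j-1}|\le F_j-F_{j-1}$ on the cells meeting $[-9,9]$. If $\mathcal T:=\mathcal J+\mathcal B\le1$, then*
$$|H_i|\lesssim\sqrt\tau+\mathcal T^{1/q}.$$

*Proof.* We have $|y|\le11$. A chain cell meeting $[-4,4]$ either lies in $[-7,7]$ or has length at least $3$. In both cases the increment of $y$ across it is at most $8$ times its length.

Let $b$ be a node with $|x_b^\pm|\le3$. Let $p$ be a point of the corresponding chain, at distance $d\le\min(8m_b,1/4)$ from that end in the coordinate $x$. We claim that
$$|y_p-y_b^\pm|\lesssim\min(d,\tau)+(d^\eta J_b)^{1/q}.\tag{3.9}$$
The left side is at most $d$, so assume $d\ge12.5\tau$. For $11.5\le d/\delta\le12.5$, apply (B4) to $Y/(8\delta)$. By (3.4),
$$J_b\gtrsim d^{2+\eta}\big(c|y_p-y_b^\pm|/d-\tau\big)_+^q.$$
This gives (3.9), because $q-2-\eta=\eta$.

Next let $z$ have an end in $[-\frac52,\frac52]$, and let $0<\epsilon\le\min(m_z/2,1/4)$. Consider the nodes $b$ on the heavy path from $z$ with $m_b\ge m_z-\epsilon$. Either one of them is a leaf, or their light children have total mass greater than $\epsilon$. Hence their weights sum to at least $\epsilon/(2m_z)$. By (3.5), one of them satisfies
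$$J_b+m_b^\eta\beta_b^2\lesssim(m_z/\epsilon)\,\mathcal T.\tag{3.10}$$

*Large nodes.* If $m_z>1/8$, take $\epsilon=1/16$. Then (3.9) and (3.10) give $|y|\lesssim\tau+\mathcal T^{1/q}$ at each end of $z$ lying in $[-\frac52,\frac52]$.

*Small nodes.* Let $u\ni i$ have mass at most $1/4$, and let $v\subset u$ have mass greater than $m_u/2$. Take $z=v_0$, or $z=v$ if $v$ is a leaf, and take $\epsilon=m_z/2$. The resulting node $b$ has $m_b\ge m_u/8$. Since $|h_b|\le m_b$, (3.10) gives $|h_b|^q\lesssim m_b^\eta\mathcal T$.

The ends of $u$, of $v$ and of the children of $v$ all belong to the chains of $b$. By (3.9), their $y$-values differ by
$$O\big(\min(m_u,\tau)+(m_u^\eta\mathcal T)^{1/q}\big).\tag{3.11}$$

Finally, choose a leaf with end $i$. If its mass exceeds $1/4$, the estimate for large nodes applies directly. Otherwise let $u$ be its largest ancestor of mass at most $1/4$. The midpoint of the parent of $u$ is an end of $u$ and also of a node of mass greater than $1/8$. So $y$ is controlled there.

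Descend from $u$ towards the leaf, taking for $v$ the last node of mass greater than $m_u/2$. Then repeat with the next child in place of $u$. The masses at least halve at each stage, so the bounds (3.11) sum to $O(\sqrt\tau+\mathcal T^{1/q})$. □

*Proof of Proposition 3.5.* Put $B^\sharp=a_3(T_3+a_2KT_2+a_1KT_1)$. By Lemmas 3.6–3.8, we can choose $a_2$, then $a_1$, and then $K'\lesssim a_3K$, so that
$$\mathcal Q^\sharp:=\dot B^\sharp+K'\mathcal E_0\ge\frac{a_3}2\big(\mathcal J+K\mathcal B+KT_2^2+K\mathcal E_0\big).$$
Thus $\|B^\sharp\|_1\lesssim K$ and $(B^\sharp)^2\lesssim K\mathcal Q^\sharp$.

For a large constant $a_3$, Lemma 3.9 gives the inequality in (B4) for $\mathcal Q^\sharp$ and $|F_i|<2$, with tolerance $O(\sqrt\tau)$. If $|H_i|>1$, first divide $H$ by $|H_i|$; if $\mathcal T>1$, the inequality is trivial. By construction, (B2) holds with $9$ in place of $10$.

It remains to make the coefficients sum to zero. For $F\in\mathcal D_{2^n}$ put
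$$W(F)=\int\vartheta(s)^2B^\sharp(F+s)\,ds,\qquad\sigma=\langle W,\mathbf 1\rangle,\qquad\mathcal P(H)=\dot W+K'\mathcal E.$$
The quadratic form $\mathcal P$ dominates the corresponding average of $\mathcal Q^\sharp$, so it is nonnegative. Since $DW\mathbf 1=-2\int\vartheta\vartheta'B^\sharp(F+s)\,ds$, we have
$$|\langle DW\mathbf 1,H\rangle|\lesssim(K\mathcal P(H))^{1/2},\qquad\mathcal P(\mathbf 1)\lesssim K.$$
Cauchy–Schwarz for the polarization of $\mathcal P$ now gives
$$|\dot\sigma|=|\langle DW\,H,\mathbf 1\rangle|\lesssim(K\mathcal P(H))^{1/2}+K\mathcal E^{1/2}.$$

Let $L=\int\vartheta(F)^2H\,dF$ and $\tilde B=2(W-\sigma L)$. The coefficients of $\tilde B$ sum to zero. As $L^2+|\dot L|\lesssim\mathcal E$, for large $a$ we get
$$\langle D\tilde B\,H,H\rangle+aK\mathcal E\ge\mathcal P(H)+K\mathcal E.$$
Properties (B1)–(B4) follow, with constant $aK$ and tolerance $O(\sqrt\tau)$. Since $\tau$ was arbitrary, the proposition is proved. □

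**Theorem 3.10.** *Let $2<q<3$, $k\ge1$ and $N=\operatorname{tow}(k)$. There is a continuous $q$-monotone mapping $A_0:C_N\to\ell_1^{N-1}$ with $\|A_0x\|_1\le a^k$.*

*Proof.* On $\mathcal D_1$ the zero map is a $(1,\tau)$-block for every $\tau$. By Proposition 3.5, $\mathcal D_N$ carries $(K,\tau)$-blocks $B$ with $K=a^k$. Choose $\tau$ with $(6\tau)^{q-2}\le1/N$.

For $x\in C_N$ and $h\in\mathbb R^{N-1}$, let $F=(-10,x,10)$ and $H=(0,h,0)$. Define
$$\langle A_0x,h\rangle=6^q\Big(\langle B(F),H\rangle+2K\int FH\,dF+\frac1N\sum_ix_ih_i\Big).$$
Then $\|A_0x\|_1\lesssim K$, and Lemma 2.5 gives
$$\langle DA_0(x)h,h\rangle\ge6^q\big(\mathcal Q+\|h\|_\infty^2/N\big),$$
where $\mathcal Q\ge0$ by (B3).

Now let $h=x-x'$. On the middle third of the segment from $x'$ to $x$, (B4) applies to $H/3$. Integration along the segment gives
$$\langle A_0x-A_0x',h\rangle\ge6^q\Big(3(\|h\|_\infty/3-\tau)_+^q+\|h\|_\infty^2/N\Big).$$
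The first term yields $\|h\|_\infty^q$ if $\|h\|_\infty\ge6\tau$, and the second does otherwise. □

### 3.3. The lower bound

**Lemma 3.11.** *Let $q\ge2$. Suppose that $C_N$ carries a continuous $q$-monotone mapping $A_0$ bounded by $K$, and that $(32n^2)^n\le N$. Then every method, randomized or not, needs at least $n$ evaluations to reach accuracy $1/8$ for all continuous $q$-monotone mappings bounded by $9K$.*

*Proof.* Regard $x\in C_N$ as the distribution function of a probability $\mu_x$ on $\{1,\dots,N\}$. Put $b=32n^2$, $\delta=1/(4n)$ and $I_0=\{1,\dots,b^n\}$. For $j=1,\dots,n$, divide $I_{j-1}$ into $b$ equal intervals and choose one of them, $I_j$, uniformly at random.

The functions $u_j(x)=-\mu_x(I_j)-j\delta$ are affine, with $\|\nabla u_j\|_1\le2$. Let $\lambda(x)$ be the Euclidean projection of $2u(x)/\delta$ onto the probability simplex in $\mathbb R^n$. Since projections are monotone,
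$$Ax=A_0x+4K\sum_j\lambda_j(x)\nabla u_j$$
is continuous, $q$-monotone and bounded by $9K$. If $u_j\le\max_lu_l-\delta/2$, then $\lambda_j=0$, and deleting such coordinates does not change the other weights.

Let $\bar x$ be the solution. Testing (1.1) with the point mass on $I_n$ gives $\sum\lambda_j\mu_{\bar x}(I_j)\ge3/4$. Whenever $\lambda_j>0$ we have $\mu_{\bar x}(I_n)\ge\mu_{\bar x}(I_j)-n\delta$. Hence $\mu_{\bar x}(I_n)\ge1/2$.

Consider a deterministic method with queries $x^1,\dots,x^{n-1}$ and output $x^n$. Simulate it by computing the $j$th answer from $A_0$ and $u_1,\dots,u_j$ only. Then $x^j$ depends only on $I_1,\dots,I_{j-1}$, so
$$\Pr\big(\mu_{x^j}(I_j)>\delta/2\big)\le\frac2{b\delta}=\frac1{4n}.$$

With probability at least $3/4$, none of these events occurs. In that case $u_l(x^j)\le u_j(x^j)-\delta/2$ for all $l>j$, so every simulated answer is correct. Also $\mu_{x^n}(I_n)\le1/8$, so $\|x^n-\bar x\|_\infty\ge3/16$. Averaging over the internal randomness extends the conclusion to randomized methods. □

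*Proof of Theorem 1.3*(ii). Apply Lemma 3.11 to the mapping of Theorem 3.10, with $n=\lfloor\frac13\sqrt{\log_2N}\rfloor$. For large $k$ we have $n\ge\operatorname{tow}(k-2)$. Choose the largest $k$ with $9a^k\le M$. □

## 4. Applications

### 4.1. A single compact set

The lower bound persists when the space, the set and $M$ are all fixed.

**Corollary 4.1.** *For $2<q<3$ there is a compact convex set $C\subset c_0$ with the following property. The continuous $q$-monotone problems on $C$ with $M=1$ can be solved to any accuracy $\varepsilon$ with a bounded number of evaluations. For small $\varepsilon$, however, every method needs at least $\operatorname{tow}(c\log(1/\varepsilon))$ of them.*

*Proof.* Let $C=\prod_{k\ge1}\lambda_kC_{\operatorname{tow}(k)}$, where $\lambda_k=b^{-k}$ and $b$ is so large that $\sum9a^k\lambda_k^{q-1}\le1$. The rescaling $x\mapsto\lambda^{q-1}A(x/\lambda)$ preserves $q$-monotonicity. So does taking products in the supremum norm.

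Use the mappings of Lemma 3.11 in the $k$th factor and those of Theorem 3.10 in the others. For large $k$, accuracy $\lambda_k/8$ then requires $\operatorname{tow}(k-2)$ evaluations. Finiteness follows from Theorem 1.3(i). □

### 4.2. Split equality problems

Let $T:E_1\to E_3$ and $S:E_2\to E_3$ be bounded linear maps between arbitrary Banach spaces. The split equality problem asks for solutions $\bar x,\bar u$ of two variational inequalities with $T\bar x=S\bar u$. In [1] they must also satisfy fixed point constraints.

**Corollary 4.2.** *Suppose that both variational inequalities satisfy Condition 3.1 with $q<3$, and that the split problem is consistent. Two runs of Algorithm A, each within the bound of Theorem 1.3*(i)*, give*
$$\|\hat x-\bar x\|\le\varepsilon,\qquad\|\hat u-\bar u\|\le\varepsilon,\qquad\|T\hat x-S\hat u\|\le(\|T\|+\|S\|)\varepsilon.$$

*Proof.* By Theorem 3.3, each variational inequality has only one solution, and Algorithm A approximates it. □

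## 5. An example at the critical exponent

**Example 5.1.** For $x\in C_N$ and $h\in\mathbb R^{N-1}$, let $F=(0,x,1)$ and $H=(0,h,0)$. Define
$$\langle A_0x,h\rangle=6\int FH\,dF.$$
Then $\|A_0x\|_1\le3$ for every $N$. If $h=x-x'$ and $F'=(0,x',1)$, Lemma 2.5 gives
$$\langle A_0x-A_0x',h\rangle=\frac32\int H^2\,d(F+F')\ge\frac32\int H^2|dH|\ge\|h\|_\infty^3.$$
Since $\|h\|_\infty\le1$, the mapping is $q$-monotone for every $q\ge3$. Lemma 3.11 with $N\to\infty$ proves Theorem 1.3(iii).

## 6. Conclusions

For bounded continuous $q$-pseudomonotone mappings on bounded closed convex sets, a bound on the number of evaluations that is valid in all Banach spaces exists exactly when $q<3$. For $2<q<3$, the best such bound lies between two towers of unbounded height.

Two questions remain open. The heights of the two towers do not match. For $q=2$ only the upper bound is proved, because the construction in Section 3.2 requires $\eta>0$.
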